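\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\bs{A}} \newcommand{\bB}{\bs{B}} \newcommand{\bG}{\bs{G}}
\newcommand{\bI}{\bs{I}} \newcommand{\bP}{\bs{P}} \newcommand{\bS}{\bs{S}}
\newcommand{\ba}{\bs{a}} \newcommand{\bb}{\bs{b}} \newcommand{\bc}{\bs{c}}
\newcommand{\be}{\bs{e}} \newcommand{\bg}{\bs{g}} \newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}} \newcommand{\bw}{\bs{w}} \newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}} \newcommand{\bz}{\bs{z}} \newcommand{\bxi}{\bs{\xi}}
\newcommand{\bzero}{\bs{0}} \newcommand{\bwstar}{\bw^{\star}}
\newcommand{\R}{\mathbb{R}} \newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sM}{\mathcal{M}} \newcommand{\sN}{\mathcal{N}}
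\newcommand{\scO}{\mathcal{O}} \newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tp}{^{\top}} \newcommand{\ve}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Logarithmic Regret for Linear Bandits through Secret Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gap-dependent regret bound of sketched OFUL is logarithmic in the horizon only if the spectral tail of the selected actions stays small. We ask whether any small sketch can remove the tail from this bound when the decision sets are chosen adaptively. The answer depends on whether the sketch is kept secret. For every fixed integer $k$, we give an algorithm with a randomized sketch of size $m=\tO(d^{1/k})$ and update time $\scO(md)$ whose regret under a constant gap is $\tO(d^2)$, the same order as that of OFUL. Nothing is assumed about the spectrum, and the adversary may know the unknown parameter and see all past actions and rewards. Conversely, an algorithm with at most $d^2/600$ bits of memory that the adversary can see or reconstruct has regret $\Omega(\sqrt T)$, already with two actions, gap $1/6$, and no noise.
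\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly receives a finite decision set $D_t\subset\R^d$, selects an action $\bx_t\in D_t$, and observes the reward $Y_t=\bx_t\tp\bwstar+\eta_t$. Here $\bwstar$ is unknown and $\eta_t$ is noise. Performance over $T$ rounds is measured by the regret
\[
R_T=\sum_{t=1}^T\Big(\max_{\bx\in D_t}\bx\tp\bwstar-\bx_t\tp\bwstar\Big)~.
\]
The problem has \emph{gap} $\Delta$ if in every round each suboptimal action is worse than the best one by at least $\Delta$. In this case OFUL \citep{abbasi} has regret $\tO(d^2/\Delta)$, which depends on $T$ only through logarithms. This holds even when $D_t$ reacts to earlier actions and rewards, as it does in a marketplace whose sellers adjust their offers to past sales. The price is a $d\times d$ matrix that must be stored and updated.

\citet{kcc} replace this matrix with a Frequent Directions sketch of size $m$, which brings memory and update time down to $\scO(md)$. Their algorithm SOFUL satisfies
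\begin{equation}\label{eq:soful}
R_T=\tO\Big(\frac1\Delta(1+\ve_m)^3\big(m+d\ln(1+\ve_m)\big)^2\Big)~,
\end{equation}
where $\ve_m$ measures the spectral tail of the correlation matrix of the selected actions. If the actions keep visiting more than $m$ independent directions at a constant rate, then $\ve_m$ is linear in $T$ and \eqref{eq:soful} says nothing. This happens however large the gap is. Is the tail a property of the problem, or can some other small sketch achieve logarithmic regret on every spectrum?

We show that the tail can be removed, provided that the sketch is hidden from whoever chooses the decision sets. For every fixed integer $k\ge1$, our algorithm stores $m$ random vectors of $\R^d$, has update time $\scO(md)$, and with high probability satisfies
\begin{equation}\label{eq:main}
m=\tO\Big(\frac{d^{1/k}}{\Delta^{3+1/k}}\Big)
\qquad\text{and}\qquad
R_T=\tO\Big(\frac{d^2}{\Delta^{4k+2}}\Big)~.
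\end{equation}
For a constant gap this is the regret of OFUL, obtained in almost linear memory. The adversary knows $\bwstar$, sees every action and reward, and has unlimited computing power. Only the learner's random bits are hidden from it. Since every exploration reveals something about those bits, our main technical contribution is a sketch that survives about $d^2$ explorations while storing about $d^{1+1/k}$ numbers.

Secrecy cannot be dispensed with. If the learner has at most $d^2/600$ bits of memory, and the adversary can see them or recompute them from the history, then on some problem with gap $1/6$
\begin{equation}\label{eq:lower}
\E[R_T]\ge\lfloor\sqrt T\rfloor/24~.
\end{equation}
This applies to SOFUL and to sketched Thompson Sampling whenever their state fits in that many bits. Thompson Sampling randomizes its actions, but its sketch is a function of the history.

The results are theoretical. Our algorithm needs a lower bound on the gap, its dependence on $1/\Delta$ is worse than that of OFUL, and its constants and logarithmic factors are large. We do not claim a gap-free $\sqrt T$ bound.

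\paragraph{Additional related work.}
\citet{chen} reduce the power of the spectral error in the regret of sketched OFUL. \citet{wen} control this error on every spectrum by enlarging the sketch, up to size $d$ if necessary. Gradient methods need only linear memory, with regret guarantees of order $T^{3/4}$ \citep{abelong,foster}. We know of no earlier algorithm with subquadratic memory and polylogarithmic regret on arbitrary adaptive decision sets with a gap.

Exploring only when a prediction cannot be certified goes back to KWIK regression and selective sampling \citep{strehl,cgo}. Measuring uncertainty by training randomly initialized predictors is also a known idea \citep{osband,burda}. The analysis of ensemble sampling by \citet{janz} uses an ensemble of size about $d\ln T$, and so gives no saving in memory.

Randomized sketches can be broken by adaptive inputs \citep{hardt}. \citet{hassidim} use differential privacy to withstand $N$ changes of output with about $\sqrt N$ copies of a sketch. Here $N\approx d^2$, so that approach needs quadratic memory again. Our Lemma~\ref{lem:secret} is a privacy argument of this kind, in which only positive tests are charged, each according to its own sensitivity, as in \citet{kms} and \citet{cohenlyu}. Hierarchies of periodically rebuilt structures are classical \citep{bentley}, and \citet{gribelyuk} use short-lived sketches recursively to protect long-lived ones in norm estimation. Adversaries that see the memory are studied by \citet{ajtai}. \citet{dagan} prove quadratic memory lower bounds for streaming linear prediction from the incompressibility of a subspace, which also underlies \eqref{eq:lower}.

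\section{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The notation $\tO$ hides factors polylogarithmic in $d,K,T,1/\Delta,1/\delta$, whose degree may depend on $k$. For $\|\bx\|\le1$ and a \emph{rate} $\gamma\in[0,1]$, let
\[
\bP_\gamma(\bx)=\bI-\gamma\bx\bx\tp~.
\]
We assume $\|\bwstar\|\le1$, $|D_t|\le K$, and $\|\bx\|\le1$ for all $\bx\in D_t$. The noise $\eta_t$ is $1$-subgaussian conditionally on everything that precedes it. A random vector $\bg$ is $1$-subgaussian if $\E\, e^{\bu\tp\bg}\le e^{\|\bu\|^2/2}$ for all $\bu$.

\paragraph{Adaptive decision sets.}
The parameter $\bwstar$ is fixed before play. The set $D_t$ may be any randomized function of $\bwstar$ and of all earlier decision sets, actions, and rewards.

\paragraph{Memory.}
A policy uses $M$ bits if all it carries from one round to the next is a state in $\{0,1\}^M$. Within a round it may compute without restriction, use the value of $t$, and draw fresh randomness. The memory is \emph{exposed} if $D_t$ may also depend on the current state. A state that is a deterministic function of the history is automatically exposed.

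\section{Sketching the estimation bias}\label{sec:sketch}
We estimate $\bwstar$ by stochastic gradient steps of a fixed rate $\alpha=2^{-J}$, taken only on exploration rounds. Starting from $\bw=\bzero$, the update is
\begin{equation}\label{eq:lms}
\bw\gets\bw+\alpha\,(Y_t-\bx_t\tp\bw)\,\bx_t~.
\end{equation}
The error splits as $\bwstar-\bw=\bv-\bs\zeta$. The \emph{bias} $\bv$ starts at $\bwstar$, the noise term $\bs\zeta$ starts at $\bzero$, and they evolve by
\begin{equation}\label{eq:bias}
\bv\gets\bP_\alpha(\bx_t)\bv~,\qquad
\bs\zeta\gets\bP_\alpha(\bx_t)\bs\zeta+\alpha\eta_t\bx_t~.
\end{equation}
After $N$ explorations $\|\bs\zeta\|$ is at most of order $\alpha\sqrt N$. We will have $N\approx d/\alpha$, so we take $\alpha\approx1/d$. It remains to recognize the actions $\bx$ for which $|\bx\tp\bv|$ may be large.

A first attempt is to draw a $d\times r$ Gaussian matrix $\bS$, multiply it by the same matrices $\bP_\alpha(\bx_t)$, and explore $\bx$ when $\bx\tp\bS$ is large. An adaptive adversary, however, learns about $\bS$ by watching which actions are explored. In our analysis, a test that triggers the exploration of $\bx$ leaks an amount $(\bx\tp\bv)^2$, and $r$ columns tolerate a total leak of about $r^2$. Each such step lowers $\|\bv\|^2$ by about $\alpha(\bx\tp\bv)^2$, so the total leak can be $1/\alpha$. With steps of rate $1$ it would be at most $1$.

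We therefore run only tests whose positive outcome is followed by a step of rate $1$. What such a step removes from the sketch is handed to smaller sketches, which use fresh randomness and are replaced when they fill up.

\paragraph{Tests.}
Fix a threshold $\theta\in(0,1)$ and integers $\ell,r\ge1$. For a row vector $\by\in\R^r$, the procedure $\textsc{Test}(\by)$ uses fresh randomness and is \emph{positive} with probability
\[
\phi\Big(\ell\,\Big(\frac{\|\by\|_1}{\theta r}-2\Big)\Big)~,\qquad\text{where}\quad\phi(s)=\frac1{1+e^{-s}}~.
\]
Otherwise it is \emph{negative}. A test is \emph{accurate} if it is positive with $\|\by\|_1\ge\theta r$, or negative with $\|\by\|_1\le3\theta r$. Each test is accurate with probability at least $1-e^{-\ell}$. An accurate positive test has $\|\by\|^2\ge\theta^2r$.

\paragraph{Monitors.}
Fix a real number $n\ge1$. A \emph{monitor} has a level $h\in\{0,\dots,k\}$ and an order $j\in\{1,\dots,J\}$. Its \emph{capacity} is $n^h2^{-j}$, and it is \emph{full} once it has received $\lfloor n^h2^{-j}\rfloor$ insertions. A monitor of level $0$ is always full, stores nothing, and answers \textsf{pass} to every query.

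A monitor of level $h\ge1$ stores $d\times r$ matrices $\bS,\bA_1,\bB_1,\dots,\bA_j,\bB_j$, which are initially zero. We write $\bA_{j+1}$ for $\bS$. The monitor has children $\sM_1,\dots,\sM_j$, where $\sM_i$ has level $h-1$ and order $i$. Its operations are listed in Algorithm~\ref{alg:monitor}, and rest on the identity
\begin{equation}\label{eq:telescope}
\bS=\bA_1+\sum_{i=1}^j(\bB_i-\bA_i)+\sum_{i=1}^j(\bA_{i+1}-\bB_i)~.
\end{equation}
The monitor tests the first $j+1$ terms itself. The term $\bA_{i+1}-\bB_i$ is the responsibility of $\sM_i$, and decays at rate $2^{-i}$. Slower children have smaller capacities, in such a way that all children fill up about equally often.

\begin{algorithm}[t]
\caption{(Monitor of level $h\ge1$ and order $j$)}\label{alg:monitor}
\begin{algorithmic}[1]
\Procedure{Shrink}{$\bx,\gamma$}
\State Left-multiply every matrix of this monitor and of its descendants by $\bP_\gamma(\bx)$
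\EndProcedure
\Procedure{Forward}{$\bx,\mathcal I$}
\If{some $\sM_i$ with $i\in\mathcal I$ is full}
\State \emph{Restart}: set $\bA_i,\bB_i\gets\bS$ for all $i\le j$, and replace all children by new monitors
\Else
\State Call $\sM_i.\textsc{Insert}(\bx)$ for each $i\in\mathcal I$
\EndIf
\EndProcedure
\Procedure{Insert}{$\bx$}
\State Draw $\bg\sim\sN(\bzero,\bI_r)$, set $\bS\gets\bS+\bx\bg\tp$, and call $\textsc{Forward}(\bx,\{j\})$
\EndProcedure
\Procedure{Query}{$\bx$}
\If{$\textsc{Test}(\bx\tp\bA_1)$ is positive}
\State $\bA_1\gets\bP_1(\bx)\bA_1$ and \Return \textsf{flag}\label{line:direct}
\EndIf
\For{$i=1,\dots,j$}
\If{$\textsc{Test}\big(\bx\tp(\bB_i-\bA_i)\big)$ is positive}
\State With $\bs C=\frac12\bx\bx\tp(\bB_i-\bA_i)$, set $\bA_i\gets\bA_i+\bs C$ and $\bB_i\gets\bB_i-\bs C$\label{line:average}
\State Call $\textsc{Forward}(\bx,\{i-1,i\}\setminus\{0\})$ and \Return \textsf{flag}\label{line:forward}
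\EndIf
\EndFor
\For{$i=1,\dots,j$}
\If{$\sM_i.\textsc{Query}(\bx)$ returns \textsf{flag}}
\If{$i<j$}
\State Left-multiply $\bB_i$ and $\bA_{i+1}$ by $\bP_{2^{-i}}(\bx)$, and call $\sM_i.\textsc{Shrink}(\bx,2^{-i})$\label{line:child}
\EndIf
\State \Return \textsf{flag}
\EndIf
\EndFor
\State \Return \textsf{pass}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{The sketch.}
Given $k\ge1$ and $\Delta,\delta\in(0,1]$, define
\begin{equation}\label{eq:theta}
\theta=\frac{\Delta}{2000\,(3J)^k}~,\qquad W=\Big(\frac{8J}{\theta}\Big)^2~,
\end{equation}
where $J$ is the smallest integer $J\ge2$ for which
\begin{equation}\label{eq:J}
2^J\ge175\,W^kd\,\Delta^{-2}\ln(2/\delta)~.
\end{equation}
Then set
\begin{equation}\label{eq:params}
n=(2^Jd)^{1/k}~,\quad
\ell=\Big\lceil\ln\frac{24kK(T+d)J^k}{\delta}\Big\rceil~,\quad
r=\Big\lceil\frac{50J\ell^2\sqrt n}{\theta^2}\Big\rceil~,\quad
N=W^k2^Jd~.
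\end{equation}
The sketch is a monitor of level $k$ and order $J$, called the \emph{root}. Its capacity is $d$, and we initialize it by inserting the $d$ standard basis vectors. The tree has at most $2J^{k-1}$ monitors of positive level, each with at most $3J$ matrices. It therefore stores at most $m=6J^kr$ vectors of $\R^d$, and we call $m$ the sketch size.

The next theorem plays the role of a confidence ellipsoid.

\begin{theorem}[Sketched confidence test]\label{thm:sketch}
Suppose that in each of $T$ rounds the root receives at most $K$ queries of norm at most $1$. The first flagged query $\bx$, if there is one, ends the round and is followed by $\textsc{Shrink}(\bx,2^{-J})$ on the root. Queries may depend on $\bwstar$, on independent randomness, and on the outcomes of all earlier tests. Let $\bv$ start at $\bwstar$ and be multiplied by $\bP_{2^{-J}}(\bx)$ at each flag. Then, with probability at least $1-\delta/2$, at most $N$ queries are flagged, and every query $\bx$ that passes satisfies $|\bx\tp\bv|\le\Delta/5$.
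\end{theorem}

\section{Linear bandits with a secret sketch}
Algorithm~\ref{alg:bandit} explores when some action is flagged, and plays greedily otherwise. For fixed $k$, it spends $\scO(md)$ operations on each action examined and $\scO(md)$ on each update.

\begin{algorithm}[H]
\caption{(Secretly sketched bandit)}\label{alg:bandit}
\begin{algorithmic}[1]
\Require{$k,\Delta,\delta,K,T$}
\State Set the parameters by \eqref{eq:theta}--\eqref{eq:params}, initialize the root, and let $\bw=\bzero$, $\alpha=2^{-J}$
\For{$t=1,\dots,T$}
\State Query the root on the actions of $D_t$, stopping at the first flag
\If{an action $\bx_t$ is flagged}
\State Play $\bx_t$, update $\bw$ by \eqref{eq:lms}, and call $\textsc{Shrink}(\bx_t,\alpha)$ on the root
\Else
\State Play $\bx_t\in\arg\max_{\bx\in D_t}\bx\tp\bw$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
For any adaptive decision sets, with probability at least $1-\delta$, Algorithm~\ref{alg:bandit} has instantaneous regret at most $4\Delta/5$ in all but $N$ rounds. In particular, if the problem has gap $\Delta$, then $R_T\le2N$. For fixed $k$,
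\[
m=\tO\big(d^{1/k}\Delta^{-3-1/k}\big)
\qquad\text{and}\qquad
N\le J^{\scO(k^2)}\,\frac{d^2\ln(2/\delta)}{\Delta^{4k+2}}~,
\]
where $J=\scO\big(\ln(2d/\Delta)+\ln\ln(4/\delta)\big)$.
\end{theorem}

The bound $N$ depends neither on $T$ nor on $K$. Taking $\delta=1/T$ gives expected regret $(\ln T)^{1+o(1)}$ when the other parameters are fixed. The depth $k$ can also grow slowly with the dimension.

\begin{corollary}\label{cor:linear}
Fix $\Delta$ and $\delta$, and let $k=\lceil(\ln d)^{1/4}\rceil$. Then Algorithm~\ref{alg:bandit} stores $d^{1+o(1)}\ln^2(2KT)$ numbers. On problems with gap $\Delta$, its regret is at most $d^{2+o(1)}$ with probability at least $1-\delta$.
\end{corollary}

Logarithmically many bits per stored number suffice (Section~\ref{sec:regretproof}). So these guarantees hold in the same memory model as the following lower bound.

\section{Linear bandits with an exposed sketch}

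\begin{theorem}\label{thm:lower}
Let $d\ge401$ and $T\ge1$. For every policy with at most $d^2/600$ bits of exposed memory, there are a parameter $\bwstar$ and a randomized adversary, with $|D_t|=2$, gap $1/6$, and $\eta_t=0$, such that $\E[R_T]\ge\lfloor\sqrt T\rfloor/24$.
\end{theorem}

In the proof, the adversary offers bad actions from a random subspace, which the learner must eventually stop exploring. The adversary then reads the state and draws a new action from the conditional distribution of a bad action given that state. The state says so little about the subspace that this draw can be coupled to $\bwstar$, in such a way that the new action is good.

At a constant gap, Theorems~\ref{thm:regret} and~\ref{thm:lower} and the guarantee of OFUL give the following picture. Polylogarithmic regret needs memory quadratic in $d$ when the memory is exposed, and almost linear memory suffices when it is secret.

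\section{Proofs}
Section~\ref{sec:tools} collects general tools. Section~\ref{sec:sketchproof} applies them to the monitors and proves Theorem~\ref{thm:sketch}. The upper and lower bounds on the regret are proved in Sections~\ref{sec:regretproof} and~\ref{sec:lowerproof}.

\subsection{Tools from linear algebra and probability}\label{sec:tools}
The first lemma records standard progress inequalities for gradient steps; see, e.g., \citet{clw}.

\begin{lemma}\label{lem:steps}
Let $\|\bx\|\le1$ and $\gamma\in[0,1]$, and let $\bA,\bB,\bS$ be matrices of the same size with $d$ rows. Then
\begin{align}
\|\bP_\gamma(\bx)\bA\|^2&\le\|\bA\|^2-\gamma\|\bx\tp\bA\|^2~,\label{eq:shrink}\\
\|\bS-\bP_\gamma(\bx)\bA\|^2&\le\|\bS-\bA\|^2+2\gamma\|\bx\tp\bS\|^2-\tfrac\gamma2\|\bx\tp\bA\|^2~.\label{eq:track}
\end{align}
Moreover, the step in line~\ref{line:average}, applied to $(\bA,\bB)$, lowers $\|\bS-\bA\|^2+\|\bS-\bB\|^2$ by at least $\frac12\|\bx\tp(\bB-\bA)\|^2$.
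\end{lemma}
\begin{proof}
Expanding the square gives \eqref{eq:shrink}. It also bounds the left-hand side of \eqref{eq:track} by
\[
\|\bS-\bA\|^2+\gamma\big(2\langle\bx\tp\bS,\bx\tp\bA\rangle-\|\bx\tp\bA\|^2\big)~,
\]
and we use $2\langle\bu,\by\rangle\le2\|\bu\|^2+\frac12\|\by\|^2$. For the last claim, write
\[
\|\bS-\bA\|^2+\|\bS-\bB\|^2=\tfrac12\|2\bS-\bA-\bB\|^2+\tfrac12\|\bB-\bA\|^2~.
\]
The step preserves $\bA+\bB$ and multiplies $\bB-\bA$ by $\bP_1(\bx)$, so \eqref{eq:shrink} applies.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $X_0=0,X_1,\dots,X_q$ be an adapted process with $X_s\le X_{s-1}+2\bu_s\tp\bg_s+\|\bg_s\|^2$. Here $\bu_s\in\R^r$ is predictable, $\|\bu_s\|^2\le X_{s-1}$, and $\bg_s$ is conditionally $1$-subgaussian. Then, for every $\lambda>0$, with probability at least $1-e^{-\lambda}$,
\[
\max_sX_s\le q\,(1.4\,r+4\lambda)~.
\]
\end{lemma}
\begin{proof}
Let $\bz\sim\sN(\bzero,\bI_r)$ be independent of a $1$-subgaussian $\bg$, and let $0\le\mu<1/2$. Then
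\[
\E\,e^{\mu\|\bu+\bg\|^2}=\E\,e^{\sqrt{2\mu}\,\bz\tp(\bu+\bg)}
\le\E\,e^{\sqrt{2\mu}\,\bz\tp\bu+\mu\|\bz\|^2}
=(1-2\mu)^{-r/2}e^{\mu\|\bu\|^2/(1-2\mu)}~.
\]
Since $X_s\le(X_{s-1}-\|\bu_s\|^2)+\|\bu_s+\bg_s\|^2$, the conditional expectation of $e^{\mu X_s}$ is at most $(1-2\mu)^{-r/2}e^{\mu X_{s-1}/(1-2\mu)}$. The choice $\mu_s=1/(2q+2s)$ satisfies $\mu_s/(1-2\mu_s)=\mu_{s-1}$. Hence $\big(\frac q{q+s}\big)^{r/2}e^{\mu_sX_s}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality it stays below $e^\lambda$ with probability at least $1-e^{-\lambda}$, and then $X_s\le4q(\lambda+\frac r2\ln2)$ for all $s$.
\end{proof}

The next lemma is the only place where secrecy is used. It places no limit on the number of positive tests, only on their total weight in one direction.

\begin{lemma}[Secrecy in one direction]\label{lem:secret}
Let $H\ge4$ and $r\ge4\ell^2\sqrt H/\theta$. A randomized opponent, who observes only test outcomes, makes a bounded number of moves of two kinds.
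\begin{itemize}
\item It names a number $c_s$, which is appended to a vector $\bc$. A hidden row $\bg_s\tp$ with $\bg_s\sim\sN(\bzero,\bI_r)$ is then appended to a matrix $\bG$.
\item It names a vector $\bu_t$ and observes the outcome of $\textsc{Test}(\bu_t\tp\bG)$. We write $y_t=\bu_t\tp\bc$, using the current $\bc$.
\end{itemize}
Suppose that always $\|\bc\|\le1$, $|y_t|\le2$, and $\sum_{t\text{ positive}}y_t^2\le H$. Then the probability that all tests are accurate and some negative test has $|y_t|>400\theta$ is at most $3e^{-\ell}$.
\end{lemma}
\begin{proof}
Fix the opponent's randomness, so that its moves are functions of the outcomes, and pad each $\bu_t$ with zeros. Let $\P$ be the joint law of the outcomes and $\bG$. Let $\tau$ be the first negative test with $|y_\tau|>400\theta$. Define
\[
E=\Big\{\tau\text{ exists and }\sum_{i=1}^\ell\big|(\bu_\tau\tp\bG)_i\big|\le6\theta\ell\Big\}~.
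\]
The law $\P$ is invariant under permutations of the columns of $\bG$. If test $\tau$ is accurate, then $\|\bu_\tau\tp\bG\|_1\le3\theta r$. Markov's inequality, applied to a random set of $\ell$ columns, thus gives
\begin{equation}\label{eq:markov}
\P(\tau\text{ exists and is accurate})\le2\,\P(E)~.
\end{equation}

For $\bxi\in[-1,1]^\ell\times\{0\}^{r-\ell}$, let $\P_{\bxi}$ be the law of the modified interaction in which $\bg_s\sim\sN(c_s\bxi,\bI_r)$ and the tests use $\bG'=\bG-\bc\bxi\tp$ in place of $\bG$. Under $\P_{\bxi}$, the joint law of the outcomes and $\bG'$ does not depend on $\bxi$. Also, $\bu_\tau\tp\bG=\bu_\tau\tp\bG'+y_\tau\bxi\tp$. So, given the outcomes and $\bG'$, the event $E$ confines the first $\ell$ coordinates of $\bxi$ to a ball of radius $6\ell/400$ in the norm $\|\cdot\|_1$. Averaging over a uniform $\bxi$,
\begin{equation}\label{eq:volume}
\E_{\bxi}\,\P_{\bxi}(E)\le\frac{(12\ell/400)^\ell}{2^\ell\,\ell!}\le\Big(\frac{6e}{400}\Big)^\ell~.
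\end{equation}

Now fix $\bxi$. The likelihood ratio $L=d\P/d\P_{\bxi}$ is a product with one factor for each move. Under $\P$, the factor of row $s$ has conditional mean $e^{c_s^2\|\bxi\|^2}\le e^{\ell c_s^2}$.

Consider test $t$. Its probabilities of being positive under the two laws are $p=\phi(a)$ and $p'=\phi(a-\epsilon_t)$ for some $a$, where
\[
|\epsilon_t|\le\frac{\ell\,|y_t|\,\|\bxi\|_1}{\theta r}\le\frac{|y_t|}{4\sqrt H}\le\frac14~.
\]
Writing $\epsilon=\epsilon_t$, we have $p'=pe^{-\epsilon}/(1-p+pe^{-\epsilon})$. Therefore
\begin{align*}
\frac{p^2}{p'}\,e^{-3\epsilon^2}+\frac{(1-p)^2}{1-p'}
&=\big(1-p+pe^{-\epsilon}\big)\big(1-p+pe^{\epsilon-3\epsilon^2}\big)\\
&\le\exp\Big(p\big(e^{-\epsilon}+e^{\epsilon-3\epsilon^2}-2\big)\Big)\le1~.
\end{align*}
The last step uses $e^{-\epsilon}\le1-\epsilon+\epsilon^2$ and $e^{\epsilon-3\epsilon^2}\le1+\epsilon-\epsilon^2$. The latter follows from $e^{z-z^2}\le1+z$, valid for $z\ge-1/2$, with $z=\epsilon-\epsilon^2$.

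It follows that the running product $L\exp\big(-\ell\sum_sc_s^2-3\sum_{t\text{ positive}}\epsilon_t^2\big)$ is a supermartingale under $\P$. Since $\sum_{t\text{ positive}}\epsilon_t^2\le1/16$, we get $\E_\P L\le e^{\ell+3/16}$. By Cauchy--Schwarz, $\P(E)^2\le\E_\P[L]\,\P_{\bxi}(E)$. Averaging over $\bxi$ and using \eqref{eq:volume},
\[
\P(E)^2\le e^{3/16}\Big(\frac{6e^2}{400}\Big)^\ell\le e^{3/16}e^{-2\ell}~.
\]
Together with \eqref{eq:markov}, this proves the lemma.
\end{proof}

\subsection{Analysis of the sketch (Theorem~\ref{thm:sketch})}\label{sec:sketchproof}
A query that passes changes nothing, and no monitor receives more insertions than its capacity. We also use the following property.
\begin{quote}
$(\ast)$ After a monitor of order $j$ flags $\bx$, the next operation on it is a shrink of rate $2^{-j}$ along $\bx$.
\end{quote}
For the root this is assumed. For a child of lower order than its parent it is line~\ref{line:child}. A child of the same order as its parent inherits the property from the parent.

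The restarts of a monitor divide its life into \emph{epochs}. We first bound the number of epochs and flags.

\begin{lemma}[Epochs and flags]\label{lem:count}
For each monitor of level $h\ge1$, outside an event of probability at most $Je^{-\ell}$ the following holds. If all its own tests are accurate, then at most $24n^h/\theta^2$ of them are positive, and the monitor has at most $37Jn/\theta^2$ epochs.
\end{lemma}
\begin{proof}
Let $j$ be the order and $q=n^h2^{-j}$ the capacity. Let $f_i$ count the accurate positive tests on $\bB_i-\bA_i$ so far, where $f_1$ also counts those on $\bA_1$. For $i\le j$, define
\[
\Psi_i=\|\bS-\bA_i\|^2+\|\bS-\bB_i\|^2+2^{j-i+2}\|\bS\|^2~,
\qquad\omega_i=2+2^{j-i+2}\le6\cdot2^{j-i}~.
\]
Regard a flag and the shrink that follows it by $(\ast)$ as a single operation. We claim that $X=(\Psi_i+\frac12\theta^2rf_i)/\omega_i$ can increase only at insertions.

Shrinks and restarts do not increase $\Psi_i$. By Lemma~\ref{lem:steps}, line~\ref{line:average} for the pair $i$ does not increase $\Psi_i$, and lowers it by at least $\theta^2r/2$ if the test was accurate. Each of lines~\ref{line:direct} and~\ref{line:child} changes at most one of $\bA_i,\bB_i$, by a step of rate $\gamma\le2^{1-i}$, and leaves $\bS$ unchanged. By \eqref{eq:track}, it raises $\Psi_i$ by at most $2^{2-i}\|\bx\tp\bS\|^2$. By \eqref{eq:shrink}, the following shrink lowers $\Psi_i$ by at least that amount. Finally, if line~\ref{line:direct} follows an accurate test, the last term of \eqref{eq:track} lowers $\Psi_1$ by a further $\theta^2r/2$. This proves the claim.

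At an insertion, $X$ increases by at most $2\bu\tp\bg+\|\bg\|^2$, where
\[
\bu\tp=\frac1{\omega_i}\,\bx\tp\Big((\bS-\bA_i)+(\bS-\bB_i)+2^{j-i+2}\bS\Big)~.
\]
By convexity, $\|\bu\|^2\le\Psi_i/\omega_i\le X$. Apply Lemma~\ref{lem:energy} to the values of $X$ just after the insertions, padding with zero increments if there are fewer than $\lfloor q\rfloor$. Since $r\ge8\ell$, with probability at least $1-e^{-\ell}$ we have $X\le2qr$ at all times. Then
\[
f_i\le\frac{4\omega_iq}{\theta^2}\le\frac{24\,n^h2^{-i}}{\theta^2}~.
\]
Take a union bound over $i$. Summing over $i$ gives the first statement.

The number of calls to \textsc{Forward} that name child $i$ is at most $f_i+f_{i+1}$ for $i<j$, and at most $f_j+q$ for $i=j$. Both quantities are at most $36n^h2^{-i}/\theta^2$. An epoch that ends because child $i$ is full contains more than $n^{h-1}2^{-i}$ such calls. So child $i$ causes at most $36n/\theta^2$ restarts, and there are at most $1+36Jn/\theta^2$ epochs.
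\end{proof}

We now relate the matrices to the bias. For the analysis only, give each monitor \emph{shadow} vectors $\bs s,\ba_i,\bb_i\in\R^d$, and write $\ba_{j+1}$ for $\bs s$. They start at zero and undergo the same operations as $\bS,\bA_i,\bB_i$, except that an insertion adds $c\bx$ instead of $\bx\bg\tp$. The scalar \emph{weight} $c$ is assigned as follows.
\begin{itemize}
\item The insertions into the root have as weights the coordinates of $\bwstar$.
\item An insertion forwarded by \textsc{Insert} keeps its weight.
\item The insertions made in line~\ref{line:forward} have weight $\frac12\bx\tp(\bb_i-\ba_i)$, computed before line~\ref{line:average}.
\end{itemize}
Shadows and weights are functions of $\bwstar$, the queries, and the test outcomes. After initialization, the shadow $\bs s$ of the root is the bias $\bv$. A monitor of level $0$ has $\bs s=\bzero$. The \emph{shadow value} of a test is $\bx\tp\ba_1$ or $\bx\tp(\bb_i-\ba_i)$, according to the matrix tested.

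\begin{lemma}[Shadows]\label{lem:shadow}
Consider a monitor of level $h\ge1$, and let $\rho=3^{k-h}$. For every sequence of test outcomes:
\begin{enumerate}
\item[(a)] between operations, the shadow $\bs s$ of its child $\sM_i$ equals $\ba_{i+1}-\bb_i$;
\item[(b)] its own shadow satisfies $\|\bs s\|\le\rho$, and the weights of its insertions satisfy $\sum c^2\le\rho^2$;
\item[(c)] its tests have shadow values at most $2\rho$ in absolute value, and within each epoch the squared shadow values of its positive tests sum to at most $4J\rho^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both sides in (a) are zero when an epoch begins. Insertions and line~\ref{line:average} either add the same vector to both sides or cause a restart. Shrinks and line~\ref{line:child} multiply both sides by the same matrix. Line~\ref{line:direct} affects neither. This proves (a).

The root satisfies (b). We show that (b) for a monitor implies (c) for that monitor and (b) for its children.

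At the start of an epoch $\ba_i=\bb_i=\bs s$, so $\Phi_i=\|\ba_i\|^2+\|\bb_i\|^2$ is at most $2\rho^2$. Within the epoch, insertions do not change $\ba_i$ or $\bb_i$ for $i\le j$. By Lemma~\ref{lem:steps} with $\bS=\bzero$, no other step increases $\Phi_i$. By the same lemma, each positive test lowers the corresponding $\Phi_i$ by at least half its squared shadow value. So these squares sum to at most $4\rho^2$ for each $i$. Since also $\|\ba_1\|\le\sqrt2\rho$ and $\|\bb_i-\ba_i\|\le2\rho$, we obtain (c).

By (a), the shadow of a child has norm at most $2\sqrt2\rho\le3\rho$. A child $\sM_i$ lives for one epoch, and its weights have two sources. One is the pair $i$. The other is the pair $i+1$ if $i<j$, and the parent's own insertions if $i=j$. A pair contributes at most $\frac14\cdot4\rho^2$ to the sum of squared weights, and the parent's insertions at most $\rho^2$. The total is at most $2\rho^2\le(3\rho)^2$.
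\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Fix a monitor of level $h\ge1$, and condition on the past at the time of its creation. Let the rows of $\bG$ be the Gaussian vectors drawn at its own insertions, and let $\bc$ list their weights divided by $\rho=3^{k-h}$. Each of its matrices has the form $\bs L\bG$, with shadow $\rho\bs L\bc$, where $\bs L$ is determined by the calls and test outcomes so far. The matrix $\bG$ influences the rest of the system only through the outcomes of this monitor's tests. Hence the rest of the system, including all other monitors, is an opponent in the sense of Lemma~\ref{lem:secret}.

Stop this opponent before the number of epochs exceeds $37Jn/\theta^2$. By Lemma~\ref{lem:shadow}, the hypotheses of Lemma~\ref{lem:secret} then hold with $H=148J^2n/\theta^2$, and \eqref{eq:params} gives $r\ge4\ell^2\sqrt H/\theta$.

There are at most $4KTJ^k$ tests in total. Each monitor restarts at most once in each round and in each of the $d$ initial insertions. So at most $2kJ^{k-1}(T+d)$ monitors of positive level are ever created. We exclude the event that some test is inaccurate, and for each monitor the exceptional events of Lemmas~\ref{lem:secret} and~\ref{lem:count}. The excluded probability is at most
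\[
\Big(4KTJ^k+2kJ^{k-1}(T+d)(J+3)\Big)e^{-\ell}\le12kK(T+d)J^ke^{-\ell}\le\frac\delta2~.
\]
On the remaining event, the bounds of Lemma~\ref{lem:count} hold for every monitor, so no opponent is stopped. Thus every negative test at level $h$ has shadow value at most $400\,\theta\,3^{k-h}$ in absolute value.

Let $N_h$ be the largest number of flags returned by a monitor of level $h$ during its life. A flag comes from one of its own tests or from one of its children. Therefore $N_0=0$ and
\[
N_h\le\frac{24n^h}{\theta^2}+\frac{37Jn}{\theta^2}\,J\,N_{h-1}~.
\]
Since $W=64J^2/\theta^2$, induction gives $N_h\le(Wn)^h$. In particular, $N_k\le N$.

Finally, if the root passes $\bx$, then every test in the tree was run on $\bx$ and was negative. Apply \eqref{eq:telescope} to the shadows, and expand the last sum recursively using Lemma~\ref{lem:shadow}(a). At depth $g$ there are at most $J^g$ monitors, each with at most $2J$ tests. Hence
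\[
|\bx\tp\bv|\le\sum_{g=0}^{k-1}J^g\cdot2J\cdot400\,\theta\,3^g\le400\,\theta\,(3J)^k=\frac\Delta5~.\qedhere
\]
\end{proof}

\subsection{Proof of the regret bound (Theorem~\ref{thm:regret})}\label{sec:regretproof}
\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Actions, rewards, and decision sets depend on the sketch only through test outcomes. So Theorem~\ref{thm:sketch} applies, with $\bv$ as in \eqref{eq:bias}.

At an exploration, the quantity $X=\|\bs\zeta\|^2/\alpha^2$ increases by at most $2u\eta_t+\eta_t^2$, where $u=\bx_t\tp\bP_\alpha(\bx_t)\bs\zeta/\alpha$ satisfies $u^2\le X$. Apply Lemma~\ref{lem:energy} in dimension one to the first $\lfloor N\rfloor$ explorations. With probability at least $1-\delta/2$, throughout those explorations,
\[
\|\bs\zeta\|^2\le7\alpha^2N\ln\frac2\delta=7\,W^kd\,2^{-J}\ln\frac2\delta\le\frac{\Delta^2}{25}~,
\]
where the last step is \eqref{eq:J}.

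Suppose that this event and the event of Theorem~\ref{thm:sketch} both hold. There are at most $N$ explorations, each with regret at most $2$. In any other round every $\bx\in D_t$ passes, and so
\[
|\bx\tp(\bwstar-\bw)|\le|\bx\tp\bv|+\|\bs\zeta\|\le\frac{2\Delta}5~.
\]
The greedy action then has regret at most $4\Delta/5$. If the problem has gap $\Delta$, it is optimal.

For fixed $k$, the right-hand side of \eqref{eq:J} is an increasing polynomial in $J$, which gives the stated bound on $J$. By minimality, $2^J\le350\,W^kd\,\Delta^{-2}\ln(2/\delta)$. Therefore
\begin{equation}\label{eq:sizes}
N\le350\,W^{2k}\,\frac{d^2\ln(2/\delta)}{\Delta^2}~,\qquad
\sqrt n\le\sqrt W\Big(\frac{350\,d^2\ln(2/\delta)}{\Delta^2}\Big)^{\frac1{2k}}~.
\end{equation}
Substituting $W=J^{\scO(k)}/\Delta^2$ and $m=6J^kr$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For $J\le2\log_2d$ we have $\ln(W^k)=\scO(k^2\ln\ln d)=o(\ln d)$. So for large $d$, condition \eqref{eq:J} is met by some $J\le2\log_2d$, and $W^k=d^{o(1)}$. Now use \eqref{eq:params} and \eqref{eq:sizes}.
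\end{proof}

\paragraph{Finite precision.}
Round each stored matrix after each operation, with error at most $\epsilon$ in norm. Couple the rounded sketch with the exact one by using the same Gaussian vectors, and the same uniform variables for the tests. As long as the outcomes agree, the errors grow at most linearly. Indeed, every operation other than a restart is nonexpansive on $\bS$ and on each pair $(\bA_i,\bB_i)$, and a restart only copies $\bS$. After $s$ operations, the error is thus at most $s\epsilon$ on $\bS$ and $\sqrt2s\epsilon$ on each pair.

The probability of a positive test is $(\ell/\theta)$-Lipschitz in its argument. Hence, for fixed $k$, some $\epsilon$ inverse polynomial in $dKT/(\Delta\delta)$ makes all outcomes agree with probability at least $1-\delta$. With the same probability, all stored entries are polynomially bounded. Rounding $\bw$ in both runs changes each prediction by at most $T\epsilon$, which the slack between $4\Delta/5$ and $\Delta$ absorbs. So $\scO(\ln(2dKT/(\Delta\delta)))$ bits per number give $R_T\le2N$ under gap $\Delta$, with probability at least $1-3\delta$.

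\subsection{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{sec:lowerproof}
We use the Gaussian transportation inequality.

\begin{theorem}[\citealp{talagrand}]\label{thm:talagrand}
For every probability measure $\mu$ on $\R^p$, there is a coupling of $\by\sim\mu$ and $\bg\sim\sN(\bzero,\bI_p)$ with $\E\|\by-\bg\|^2\le2\,\mathrm{KL}\big(\mu\,\|\,\sN(\bzero,\bI_p)\big)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=\lfloor(d-1)/2\rfloor\ge200$. The number of bits satisfies $M\le d^2/600\le p^2/140$. We work in $\R^{1+2p}\subseteq\R^d$, and write $\widehat\bz=\bz/\|\bz\|$.

Let $\bG$ be a $p\times p$ matrix with independent standard Gaussian entries. Let $\bb,\ba_1,\ba_2,\dots$ be independent and uniform on the unit sphere of $\R^p$. Define
\[
\bz_i=\Big(\ba_i,\frac{\bG\ba_i}{\sqrt p}\Big)~,\quad
\be=\Big(-\frac{\bG\tp\bb}{\sqrt p},\bb\Big)~,\quad
\bwstar=\Big(-\frac14,\frac34\widehat\be\Big)~,\quad
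\bx(\bz)=\frac{(1,\widehat\bz)}{\sqrt2}~.
\]
Since $\bz_i\tp\be=0$, the action $\bx(\bz_i)$ has reward $-1/(4\sqrt2)<-1/6$. If $\|\widehat\bz-\widehat\be\|^2\le2/3$, then $\bx(\bz)$ has reward at least $1/(4\sqrt2)>1/6$, and we call $\bz$ \emph{good}.

Let $Q=\lfloor\sqrt T\rfloor$, and split the first $Q^2$ rounds into $Q$ blocks of length $Q$. The \emph{basic adversary} offers $\{\bzero,\bx(\bz_i)\}$ throughout block $i$, and repeats the last set in any remaining rounds. If in every block the policy plays the nonzero action at least once with probability at least $1/2$, then $\E[R_T]\ge Q/12$.

Otherwise, fix a block $i$ in which the policy plays only $\bzero$ with probability at least $1/2$. Let $\sigma$ be its state at the start of that block. Let $\pi(\sigma,\bz)$ be the probability that, from state $\sigma$, it plays only $\bzero$ during the block when offered $\{\bzero,\bx(\bz)\}$. The function $\pi$ does not depend on $\bwstar$, because the action $\bzero$ always has reward zero. By the choice of the block,
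\begin{equation}\label{eq:idle}
\E\,\pi(\sigma,\bz_i)\ge1/2~.
\end{equation}

The earlier decision sets and rewards do not depend on $\ba_i$ or $\bb$. So $(\bG,\sigma)$ is independent of $(\ba_i,\bb)$. For any orthonormal basis $\bu_1,\dots,\bu_p$, the vectors $\bG\bu_s$ are independent, and hence the mutual informations satisfy
\[
\sum_{s=1}^pI(\bG\bu_s;\sigma)\le I(\bG;\sigma)\le M\ln2~.
\]
Averaging over a uniformly random basis gives $I(\bG\ba_i;\sigma\mid\ba_i)\le M\ln2/p$. This quantity is the expected divergence from $\sN(\bzero,\bI_p)$ of the law of $\bG\ba_i$ given $(\sigma,\ba_i)$. Applying Theorem~\ref{thm:talagrand} conditionally, we obtain a standard Gaussian $\bg$, independent of $(\sigma,\ba_i)$, with $\E\|\bG\ba_i-\bg\|^2\le2M\ln2/p$.

The vector $\by=(\ba_i,\widehat\bg)$ is uniform on the product of two unit spheres and is independent of $\sigma$. Since $\E(\|\bg\|/\sqrt p-1)^2\le\E(\|\bg\|^2/p-1)^2=2/p$,
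\[
\big(\E\|\bz_i-\by\|^2\big)^{1/2}\le\frac{\sqrt{2M\ln2}}p+\sqrt{\frac2p}\le\frac15~.
\]
The same argument applies to $-\bG\tp$ and $\bb$. It couples $\be$, within the same distance, to a vector that is uniform on the same product of spheres and independent of $\sigma$. Conditionally on $\sigma$, glue the two couplings along this uniform vector. We obtain a rule for drawing a vector $\bz'$ given $(\sigma,\be)$ such that
\[
(\sigma,\bz')\text{ has the law of }(\sigma,\bz_i)
\qquad\text{and}\qquad
\E\|\bz'-\be\|^2\le\frac4{25}~.
\]
Both $\bz'$ and $\be$ have norm at least $1$, so normalizing them does not increase their distance. By Markov's inequality, $\bz'$ fails to be good with probability at most $6/25<1/4$.

Now modify the basic adversary. At the start of block $i$ it reads $\sigma$ and draws $\bz'$. If $\bz'$ is good, it offers $\{\bzero,\bx(\bz')\}$ throughout the block. In all other respects it is unchanged, so every round has gap at least $1/6$. By \eqref{eq:idle}, the probability that $\bz'$ is good and the policy plays only $\bzero$ in the block is at least
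\[
\E\,\pi(\sigma,\bz')-\frac14\ge\frac14~.
\]
On this event the regret is at least $Q/6$, and so $\E[R_T]\ge Q/24$.

In both cases the expectation includes the draw of $(\bG,\bb)$. Fixing a value of $(\bG,\bb)$ that attains at least the average fixes $\bwstar$ and completes the proof.
\end{proof}

\end{document}
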